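# Predictive Inference for Individual Treatment Effects When Neither Nuisance Can Be Estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for individual treatment effects (ITEs) are trivial if they must be valid under strong ignorability and overlap alone. The proof makes treatment and outcomes oscillate together along one covariate. We ask what happens when both may be arbitrarily rough, but along different covariates. Let the law of covariates and treatment have Hölder smoothness $a_j\ge0$ in coordinate $j$, and let the conditional outcome laws have smoothness $b_j\ge0$, where zero means mere measurability. The answer is governed by
$$s=\min_z\Big(\max_j a_jz_j+\max_j b_jz_j\Big),$$
where $z$ ranges over probability vectors. The impossibility persists exactly when $s=0$. Otherwise there are finite-sample valid intervals that approach those of an analyst who knows the propensity score. They can be calibrated at the root-$n$ rate if $s>1/2$, and cannot if $s<1/2$. The same threshold holds for the average treatment effect. It improves on the usual product-of-errors condition, and permits root-$n$ inference in models where neither the propensity score nor the outcome law has a uniformly consistent estimator.

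## 1 Introduction

A prediction interval for an ITE must describe outcomes that were never observed. Conformal methods do so by reweighting each treatment group to resemble the population [2, 3]. Tao, Zhou and Yang [1], building on the hardness of conditional independence testing [4], showed that this cannot work under strong ignorability and overlap alone. With a continuous covariate, a valid set contains each real number with probability at least the nominal coverage. The known remedies assume that the propensity score or the outcome model can be estimated.

The construction in [1] has a feature that these remedies do not use. Treatment and outcomes oscillate on the same cells, as they do in the checkerboard experiment of that paper. What if the two patterns cross? For example, a hospital's treatment policy may change erratically over calendar time while depending smoothly on patient characteristics. Outcomes may depend erratically on the patient while drifting smoothly over time. Then neither nuisance function can be estimated, and both covariates are confounders.

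We show that informative inference is possible in this situation, often at the parametric rate. Under coordinatewise smoothness assumptions, the impossibility survives only if some coordinate is unrestricted for both nuisances.

The analysis has three ingredients. The first is a quantitative form of **compensated compactness** [5]: the fine-scale parts of two functions are nearly orthogonal if they oscillate in different directions, even when neither part is small. The second is that **balancing weights inherit smoothness** from the covariate densities and stay bounded, although they need not be close to the inverse propensity score. The third is **one pass of stochastic approximation**, which estimates these weights with negligible bias.

**Our contributions.** First, we determine exactly which coordinatewise smoothness assumptions remove the impossibility. Second, we locate the threshold for root-$n$ calibration, with an algorithm that need not know which coordinates are smooth for which nuisance. Third, we compare this threshold with the product-of-errors condition of earlier methods, and obtain the same improvement for the average treatment effect.

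## 2 Main Results

### 2.1 Notations and Setup

Units $(X,Y(0),Y(1),T)$ are i.i.d. from $P$, with $X\in[0,1]^d$ and $T\in\{0,1\}$. We observe $(X_i,T_i,Y_i)$ for $i\le n$, where $Y_i=Y_i(T_i)$. The goal is to predict $\Delta=Y(1)-Y(0)$ for a new unit from its covariates. A possibly randomized set $\widehat C$ is *valid* over a class if $\mathbb P_P\{\Delta\notin\widehat C(X)\}\le\alpha$ for every $P$ in the class.

Let $f$ be the density of $X$, let $e(x)=P(T=1\mid X=x)$, and put $f_1=fe$ and $f_0=f(1-e)$. Fix Borel functions $\hat\mu_0,\hat\mu_1$, which may be zero or fitted on other data, and let $\hat\tau=\hat\mu_1-\hat\mu_0$. Define
$$R(t)=|Y(t)-\hat\mu_t(X)|,\qquad F_t(v)=P\{R(t)\le v\},\qquad g_{t,v}(x)=P\{R(t)\le v\mid X=x\}.$$

For $\sigma>0$, let $\ell=\lceil\sigma\rceil-1$. The $C^\sigma$ norm of a function on $[0,1]$ is the maximum of the sup norms of its derivatives of orders $0,\dots,\ell$ and the $(\sigma-\ell)$-Hölder constant of its $\ell$th derivative. For $\sigma=0$ it is the sup norm, and continuity is not required.

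For $a\in[0,\infty)^d$, the class $\mathcal H^a(L)$ consists of the Borel functions whose restriction to every line parallel to axis $j$ has $C^{a_j}$ norm at most $L$, for every $j$. Fix $L\ge1$.

**Definition 2.1.** The class $\mathcal P_c(a,b)$ consists of the laws for which

1. $(Y(0),Y(1))\perp T\mid X$;
2. $f_t\in\mathcal H^a(L)$ and $f_t\ge c$, for $t=0,1$;
3. $F_t$ is continuous and $g_{t,v}\in\mathcal H^b(L)$, for $t=0,1$ and all $v$.

We write $\mathcal P(a,b)=\bigcup_{c>0}\mathcal P_c(a,b)$. As in [1], the overlap constant in this class is unknown.

Condition 3 holds, for a suitable $L$, in the additive model $Y(t)=\mu_t(X)+\varepsilon_t$ when the noise is Gaussian and $\mu_t-\hat\mu_t$ has smoothness $b$.

The *joint smoothness* is
$$s=s(a,b)=\min\Big\{\max_j a_jz_j+\max_j b_jz_j:\ z_j\ge0,\ \sum_j z_j=1\Big\}.$$
It is zero exactly when $a_j=b_j=0$ for some $j$.

Our intervals have the Bonferroni form of [2]:
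$$\widehat C(x)=\big[\hat\tau(x)-\hat q_0-\hat q_1,\ \hat\tau(x)+\hat q_0+\hat q_1\big].\tag{1}$$
Given the data, the miscoverage is at most $\sum_t\{1-F_t(\hat q_t)\}$. An analyst with the true propensity score and unlimited data would choose $F_t(\hat q_t)=1-\alpha/2$. We measure calibration error against this target.

### 2.2 When the Impossibility Persists

Let $P_0$ be the randomized trial in which $X$ is uniform, $T$ is a fair coin, and the residuals $Y(t)-\hat\mu_t(X)$ are standard normal, all independent.

**Theorem 2.1 (Dichotomy).** Fix $\alpha\in(0,1)$.

(i) Suppose $s=0$. For every $n$, every set that is valid over $\mathcal P(a,b)$ satisfies
$$\mathbb P_{P_0}\{\hat\tau(X)+y\in\widehat C(X)\}\ge1-\alpha\qquad\text{for all }y\in\mathbb R.$$

(ii) Suppose $s>0$, and fix $\eta\in(0,1)$. There is an interval of the form (1) that is valid over $\mathcal P(a,b)$ for every $n$ and satisfies, for every $c>0$ and $t=0,1$,
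$$\sup_{P\in\mathcal P_c(a,b)}\mathbb E_P\big|F_t(\hat q_t)-(1-\alpha/2)\big|=O\big(n^{-1/2}+n^{-(1-\eta)s}\big).$$
It is bounded with probability $1-O(1/n)$, uniformly over $\mathcal P_c(a,b)$.

*Proof sketch.* Part (i) is the construction of [1], carried out along the shared rough coordinate. Part (ii) has three steps.

- *Balance on cells of many shapes.* Choose a weight $w$ so that $f_tw-f$ is orthogonal to piecewise polynomials on a family of grids with different aspect ratios, each with somewhat fewer than $n$ cells.
- *Show that the imbalance is smooth.* The function $f_tw-f$ need not be small, but it essentially keeps the smoothness $a$.
- *Pair it with the outcome law.* On a grid with $k^{z_j}$ intervals in coordinate $j$, the two functions have components of sizes about $k^{-\max_j a_jz_j}$ and $k^{-\max_j b_jz_j}$. The product is at most $k^{-s}$.

**Remark 2.1.** The interval in (ii) is the whole line when an empirical overlap check fails. Its expected length is therefore infinite, in line with [1]. If $c$ is known, the check can be dropped, and for large $n$ the interval is always bounded.

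Condition 2 constrains the covariate density as well as the propensity score. Some constraint of this kind is necessary.

**Proposition 2.1.** Suppose $a_j=0$ and $b_{j'}=0$ for some $j\ne j'$. Replace condition 2 by the requirements that $e\in\mathcal H^a(L)$, that $e$ is bounded away from $0$ and $1$, and that $f\le2$. Then the conclusion of Theorem 2.1(i) holds for the resulting class.

### 2.3 A Positive Result by Sparse-Grid Balancing

Fix an integer $r\ge\max_j\max(1,a_j,b_j)$ and an integer $M$ with
$$\eta:=\frac{d(r+1)}{M+1}<1.$$
Put $K=\lceil n^{1/(M+1)}\rceil$. For $m\in\{0,1,\dots\}^d$, write $|m|=\sum_jm_j$. The *level-$m$ cells* are obtained by cutting coordinate $j$ into $K^{m_j}$ equal intervals.

Let $S_m$ be the space of functions that are polynomials of degree less than $r$ in each variable on each level-$m$ cell. We use the sparse-grid space [6]
$$V=\sum_{|m|\le M}S_m.$$
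Let $\phi(x)$ be the vector formed by a basis of $V$ that is orthonormal for Lebesgue measure. Define
$$G_t=\int f_t\,\phi\phi^\top,\qquad \kappa=r^{2d}(M+1)^dK^M,\qquad \delta_n=n^{-1/2}+n^{-(1-\eta)s}.$$

> **Algorithm 1: Sparse-grid calibration for arm $t$**
>
> **Require:** the data, a level $\beta\in(0,1)$, and the integers $r,M$.
>
> 1. Set $N=\lfloor n/5\rfloor$, $A_i=\mathbf 1\{T_i=t\}$ and $R_i=|Y_i-\hat\mu_{T_i}(X_i)|$.
> 2. Starting from $\theta_0=0$, compute for $i=1,\dots,2N$
> $$\theta_i=\theta_{i-1}+\kappa^{-1}\phi(X_i)\{1-A_i\phi(X_i)^\top\theta_{i-1}\}.$$
> 3. Set $\hat w(x)=N^{-1}\sum_{i=N+1}^{2N}\phi(x)^\top\theta_i$.
> 4. Set $\hat F(v)=N^{-1}\sum_{i=2N+1}^{3N}A_i\hat w(X_i)\mathbf 1\{R_i\le v\}$.
> 5. List the $R_i$ with $3N<i\le4N$ and $A_i=1$. Let $J$ be the number of them with $\hat F(R_i)<\beta$.
> 6. Output the $J$th smallest listed value as $\hat q_t$, with $\hat q_t=0$ if $J=0$.

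The weights can be negative, so $\hat F$ need not be monotone. Steps 5 and 6 handle this by rearrangement [7]. The last fifth of the sample is reserved for the overlap check.

**Theorem 2.2.** Suppose $s>0$. For each $\lambda>0$ there is a constant $C(\lambda)$, depending otherwise only on $a,b,L,d,r,M$, such that
$$\mathbb E_P|F_t(\hat q_t)-\beta|\le C(\lambda)\,\delta_n$$
for all $n\ge5$, all $\beta\in(0,1)$, and all $P\in\mathcal P(a,b)$ with $G_t\succeq\lambda I$. On $\mathcal P_c(a,b)$ one can take $\lambda=c$.

The algorithm uses $(a,b)$ only through the upper bound $r$. One choice of $(r,M)$ gives the root-$n$ rate for all pairs with entries at most $r$ and $(1-\eta)s\ge1/2$. The finite-sample correction to $\beta$ used for Theorem 2.1(ii) does require the constants of the class.

### 2.4 Lower Bounds

Fix $\beta\in(0,1)$ and $0<c\le1/4$. Let
$$\mathcal R_n=\inf_{\hat q}\ \sup_{P\in\mathcal P_c(a,b)}\mathbb E_P|F_1(\hat q)-\beta|.$$

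**Theorem 2.3.** Suppose $s>0$. The following bounds hold even if $X$ is known to be uniform.

(i) $\mathcal R_n\gtrsim n^{-1/2}+n^{-2s/(2s+1)}$.

(ii) Suppose some $a_j$ is zero, and put $s_0=(\sum_{j:a_j=0}1/b_j)^{-1}$. Then $\mathcal R_n\gtrsim n^{-s_0-\epsilon}$ for every $\epsilon>0$.

Thus **the minimax calibration error is of order $n^{-1/2}$ if $s>1/2$, and polynomially larger if $s<1/2$.** When $s=s_0$, the exponent is also determined below the threshold. For example, $a=(\sigma,0)$ and $b=(0,\sigma)$ give
$$\mathcal R_n=n^{-\min(\sigma,1/2)+o(1)}\qquad\text{for every }\sigma>0.$$
In this example the propensity score may be an arbitrary measurable function of $x_2$, and the outcome law an arbitrary measurable function of $x_1$.

## 3 Reviewing Some Previous Methods

### 3.1 Weighted conformal inference and the checkerboard

The guarantee of Lei and Candès [2] requires a consistent estimate of the propensity score or of the conditional quantiles. The calibration of Yang, Kuchibhotla and Tchetgen Tchetgen [3] has a bias bounded by the product of two estimation errors. The Split-Pair guarantee in [1] assumes consistent regression estimates. None of these requirements can be met uniformly in the example above. A variant of the stress test in [1] shows why they are not necessary.

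**Example 3.1.** Let $X$ be uniform on the square, and let $e$ alternate between $0.95$ and $0.05$ on a checkerboard. Let $Y(1)-\hat\mu_1(X)$ be centered normal, with standard deviation $1$ on the first color and $10$ on the second. Among treated units, the 90% quantile of $R(1)$ is about $1.88$. In the population this threshold has coverage about $0.54$, however fine the grid.

Now keep the same values, but let the propensity score alternate along $x_2$ and the standard deviation along $x_1$. Then $T$ is independent of $R(1)$, so the treated-group quantile has population coverage exactly $0.9$. Neither nuisance has become easier to estimate.

If the stripe heights also vary along the other coordinate, confounding returns and weights are needed. Theorem 2.2 covers this case when that variation is smooth.

### 3.2 Product-of-errors conditions

Let $\bar a=(\sum_j1/a_j)^{-1}$, with $\bar a=0$ if some $a_j=0$, and define $\bar b$ likewise. A suitable space of dimension $k$ approximates the two nuisances with errors $k^{-\bar a}$ and $k^{-\bar b}$. Empirical higher-order influence functions [8] and cross-fitted series estimators [9] bound their approximation bias by the product of these errors. With $k<n$, this leads to the root-$n$ condition $\bar a+\bar b>1/2$. For isotropic classes that threshold is sharp [10].

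It is not sharp in general, because
$$\bar a+\bar b=\min_z\max_j a_jz_j+\min_z\max_j b_jz_j\ \le\ s.$$
The product bound lets each nuisance choose its own worst cell shape, whereas confounding requires a common one. For positive vectors the two minimizers are $z_j\propto1/a_j$ and $z_j\propto1/b_j$. The inequality is therefore strict unless $a$ and $b$ are proportional.

| $a$ | $b$ | $\bar a+\bar b$ | $s$ |
|---|---|---|---|
| $(\sigma,\dots,\sigma)$ | $(\sigma',\dots,\sigma')$ | $(\sigma+\sigma')/d$ | $(\sigma+\sigma')/d$ |
| $(1,\,0.1)$ | $(0.1,\,1)$ | $2/11$ | $1$ |
| $(\sigma,\dots,\sigma,0)$ | $(0,\dots,0,\sigma')$ | $0$ | $\min\{\sigma/(d-1),\sigma'\}$ |

The last row is the hospital example. The improvement also applies to average effects.

**Corollary 3.1.** Suppose $s>0$ and $0<c\le1/4$. Replace condition 3 of Definition 2.1 by $|Y(t)|\le1$ and $\mathbb E[Y(t)\mid X=\cdot\,]\in\mathcal H^b(L)$. Then $\mathbb E\Delta$ can be estimated with root mean squared error $O(\delta_n)$, uniformly over the class. The lower bounds of Theorem 2.3 hold for its minimax absolute error.

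Several earlier ideas are close to ours. Collaborative double robustness [11] observes that the two nuisance models need only remove confounding jointly. Hu and Peale [12] show that a pair of classes can be simpler than either member. Their characterization allows arbitrary covariate laws, for which Proposition 2.1 shows that crossing does not help. Balancing on growing spaces is standard [13], but the usual analysis has the weights converge to inverse propensities. To our knowledge, the threshold $s=1/2$ for nonproportional smoothness vectors is new.

## 4 Conclusions

When the covariate law is as regular as the propensity score, the impossibility of ITE prediction requires a coordinate along which both treatment and outcomes are unrestricted. Otherwise the interval available with a known propensity score can be recovered, at the root-$n$ rate when $s>1/2$.

Our bounds leave subpolynomial factors undetermined at $s=1/2$. They do not in general determine the exponent when $s<1/2$ and $s\ne s_0$. Theorem 2.3 concerns the calibration of (1), and does not assert that (1) is the shortest valid ITE set. The constants grow quickly with $M$, and we have not tested the algorithm numerically.

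## Appendix A: Proof of Main Theorems

The proofs appear in the following order.

- A.1 establishes the properties of the balancing weight and its estimator.
- A.2 proves Theorem 2.2.
- A.3 proves Theorem 2.1 and Proposition 2.1.
- A.4 proves Theorem 2.3 and Corollary 3.1.

### A.1 Technical Lemmas

Fix $t$, and assume that $s>0$, that ignorability holds, that $f_0,f_1\in\mathcal H^a(L)$, and that $G:=G_t\succeq\lambda I$. Constants $C$ depend only on $\lambda,a,b,L,d,r,M$. In particular, they do not depend on $K$. Unmarked norms and inner products of functions are those of $L^2([0,1]^d)$.

Let $P_{j,l}$ be the orthogonal projection that acts in coordinate $j$ onto piecewise polynomials of degree less than $r$ on $K^l$ equal intervals. Set $P_{j,-1}=0$ and
$$Q_{j,l}=I-P_{j,l},\qquad D_m=\prod_j(P_{j,m_j}-P_{j,m_j-1}).$$
The $D_m$ are mutually orthogonal projections that sum to the identity. The space $V$ is the sum of their ranges over $|m|\le M$. Each $Q_{j,l}$ either fixes or annihilates each of these ranges, so it maps $V$ into $V$.

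We use two elementary facts. Taylor's theorem, applied on each line, gives
$$\|Q_{j,l}h\|\le L'K^{-l\sigma}\tag{2}$$
if $h$ has $C^\sigma$ norm at most $L'$ along axis $j$ and $\sigma\le r$. Expansion in Legendre polynomials gives
$$\sup_I\pi^2\le r^2|I|^{-1}\int_I\pi^2\tag{3}$$
for any polynomial $\pi$ of degree less than $r$ on an interval $I$.

By (3), evaluation at a point has squared norm at most $r^{2d}K^{|m|}$ on the range of $D_m$. Summing over $m$ gives $\|\phi(x)\|^2\le\kappa$. Hence $\dim V\le\kappa\le Cn^{M/(M+1)}$.

Define the *balancing weight* $w=\phi^\top\theta^*$ by $\theta^*=G^{-1}\mathbb E\phi(X)$. For all $h\in V$,
$$\langle f_tw,h\rangle=\langle f,h\rangle,\qquad \langle f_th,h\rangle\ge\lambda\|h\|^2.\tag{4}$$
Taking $h=w$ gives $\|w\|\le2L/\lambda$.

Sup-norm stability of weighted projections is classical for a single grid [14]. We need it for a sum of grids.

**Lemma A.1 (Boundedness).** $\|w\|_\infty\le C$.

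*Proof.* For a cell $B$, write $\|h\|_B^2=|B|^{-1}\int_Bh^2$. Let $\Omega(l)$ be the maximum of $\|D_mw\|_B$ over $|m|\le M$ and level-$l$ cells $B$. We show by induction on $|l|\le M$ that $\Omega(l)\le C$. Fix a level-$l$ cell $B$.

Suppose first that $m_j<l_j$ for some $j$. This case does not occur when $l=0$. Let $B'\supset B$ be the cell whose level is one lower in coordinate $j$. Along each line in $B'$ parallel to axis $j$, the function $D_mw$ is a single polynomial. By (3) and the induction hypothesis,
$$\|D_mw\|_B\le r\|D_mw\|_{B'}\le C.$$

Collect the remaining terms in $w^+=\sum_{m\ge l}D_mw$, where $m\ge l$ is coordinatewise. We have just shown that $\|w-w^+\|_B\le C$. If $m\ge l$, then $B$ is a union of level-$m$ cells, so $\mathbf 1_BD_mw\in S_m$. Thus $\mathbf 1_Bw^+\in V$, and (4) gives
$$\lambda\|w^+\|_B^2\le|B|^{-1}\int_B\{f-f_t(w-w^+)\}\,w^+\le C\|w^+\|_B.$$

The summands of $w^+$ are orthogonal in $L^2(B)$. To see this, suppose $m_j>m'_j\ge l_j$. The $j$th side of $B$ is a union of grid intervals of length $K^{-(m_j-1)}$. On each of them $D_{m'}w$ is a polynomial in $x_j$ of degree less than $r$, and $D_mw$ is orthogonal to all such polynomials. Hence $\|D_mw\|_B\le\|w^+\|_B\le C$ for $m\ge l$.

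The induction has at most $M+1$ steps, so the constant stays bounded. Finally, (3) gives $\|D_mw\|_\infty\le r^d\Omega(m)$, and we sum over $|m|\le M$. ∎

**Lemma A.2 (Inherited smoothness).** For every $j$ and every integer $l\ge0$,
$$\|Q_{j,l}(f_tw-f)\|\le CK^{-a_j(l-r)}.$$

*Proof.* The claim is immediate if $a_j=0$. Otherwise put $\sigma=a_j$, drop the index $j$, and let $w_i=(P_i-P_{i-1})w$. We first show that, for $0\le i\le l$,
$$\|Q_l(f_tw_i)\|\le CK^{-i\min(\sigma,1)}K^{-(l-i)\sigma}\|w_i\|.\tag{5}$$

Fix a line parallel to axis $j$ and a grid interval $I$ of length $K^{-i}$ on it. The operator $Q_l$ acts locally on $I$ and annihilates the polynomial $w_i$. We may therefore subtract from $f_t$ its value at the left endpoint of $I$.

Rescale $I$ to $[0,1]$. The resulting difference has $C^\sigma$ norm at most $LK^{-i\min(\sigma,1)}$. The rescaled polynomial has $C^\sigma$ norm at most $C$ times its $L^2$ norm. Apply the product rule and then (2) at level $l-i$. Squaring, summing over $I$ and integrating over lines proves (5).

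Since $Q_lw\in V$, (4) gives $\lambda\|Q_lw\|^2\le\langle f-f_tP_lw,Q_lw\rangle$. Hence
$$\lambda\|Q_lw\|\le2LK^{-l\sigma}+\|Q_l(f_tP_lw)\|.\tag{6}$$

We now show by induction on $l$ that $\|Q_l(f_tP_lw)\|$ and $\|Q_lw\|$ are at most $CK^{-\sigma(l-r)}$. Write $P_lw=\sum_{i\le\min(l,M)}w_i$ and apply (5) to each term.

- If $i\le r$, use $\|w_i\|\le\|w\|\le C$.
- If $i>r$, use $i\min(\sigma,1)\ge\sigma$ and $\|w_i\|\le\|Q_{i-1}w\|\le CK^{-\sigma(i-1-r)}$.

In both cases the term is at most $CK^{-\sigma(l-r)}$. This bounds $\|Q_l(f_tP_lw)\|$, and (6) then bounds $\|Q_lw\|$. The constant increases only boundedly many times, because $Q_lw=0$ for $l\ge M$.

The lemma follows from
$$\|Q_l(f_tw-f)\|\le\|Q_l(f_tP_lw)\|+L\|Q_lw\|+\|Q_lf\|.\qquad∎$$

**Lemma A.3 (Bias).** For every $g\in\mathcal H^b(L)$,
$$|\langle f_tw-f,g\rangle|\le Cn^{-(1-\eta)s}.$$

*Proof.* Put $u=f_tw-f$. By (4), $D_mu=0$ for $|m|\le M$. For any $h$, we have $\|D_mh\|\le\|h\|$ and $\|D_mh\|\le\|Q_{j,m_j-1}h\|$ for every $j$. Set $m'_j=(m_j-r-1)_+$. Lemma A.2 and (2) give
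$$\|D_mu\|\le CK^{-\max_j a_jm'_j},\qquad \|D_mg\|\le LK^{-\max_j b_jm'_j}.$$
By the definition of $s$, the two exponents add up to at least $s|m'|\ge s\{|m|-d(r+1)\}$. Since $K\ge2$ and $s>0$,
$$|\langle u,g\rangle|\le\sum_{|m|>M}\|D_mu\|\,\|D_mg\|\le C\sum_{i>M}(i+1)^{d-1}K^{-s\{i-d(r+1)\}}\le CK^{-s(M+1)(1-\eta)}.$$
Finally, $K^{M+1}\ge n$. ∎

The next proof uses the standard covariance argument for averaged least-squares iterations [15, 16].

**Lemma A.4 (Estimation).** Let $U$ be a function of $(X,Y(t))$ with $|U|\le1$ and $g=\mathbb E[U\mid X=\cdot\,]\in\mathcal H^b(L)$. Then
$$\mathbb E\Big(\frac1N\sum_{i=2N+1}^{3N}A_i\hat w(X_i)U_i-\mathbb EU\Big)^2\le C\delta_n^2.$$

*Proof.* Put $\gamma=1/\kappa$ and
$$\Gamma_i=A_i\phi(X_i)\phi(X_i)^\top,\qquad \xi_i=\phi(X_i)\{1-A_iw(X_i)\}.$$
Then $\mathbb E\Gamma_i=G$ and $\mathbb E\xi_i=0$. By Lemma A.1, for some constant $C_1$,
$$\mathbb E\xi_i\xi_i^\top\preceq2L(1+\|w\|_\infty)^2I\preceq C_1G.$$
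Also $\Gamma_i^2\preceq\kappa\Gamma_i$, so $\mathbb E(I-\gamma\Gamma_i)^2\preceq I-\gamma G$.

Write $\theta_i-\theta^*=\theta_i'+\theta_i''$, where $\theta'_0=-\theta^*$, $\theta''_0=0$, and
$$\theta_i'=(I-\gamma\Gamma_i)\theta'_{i-1},\qquad \theta_i''=(I-\gamma\Gamma_i)\theta''_{i-1}+\gamma\xi_i.$$
For $i\ge N$ we have $\mathbb E\|\theta_i'\|^2\le e^{-\lambda N/\kappa}\|w\|^2\le C/n$, since $N/\kappa\ge n^{1/(M+1)}/C$.

The vector $\theta_i''$ has mean zero. Its covariance $\Sigma_i$ is at most $\gamma C_1I$. Indeed, if this holds at step $i-1$, then
$$\Sigma_i=\mathbb E[(I-\gamma\Gamma_i)\Sigma_{i-1}(I-\gamma\Gamma_i)]+\gamma^2\mathbb E\xi_i\xi_i^\top\preceq\gamma C_1(I-\gamma G)+\gamma^2C_1G=\gamma C_1I.$$
The cross terms vanish because $\theta''_{i-1}$ is centered and independent of unit $i$.

The covariance of $\theta''_{i+p}$ with $\theta''_i$ is $(I-\gamma G)^p\Sigma_i$. Its operator norm is at most $\gamma C_1(1-\gamma\lambda)^p$. Summing over pairs, the average of $N$ consecutive $\theta''_i$ has covariance at most $2C_1I/(\lambda N)$. Therefore
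$$\mathbb E\langle\hat w-w,h\rangle^2\le C\|h\|^2/n\qquad\text{for all }h\in L^2.\tag{7}$$
Summing (7) over the basis of $V$ gives $\mathbb E\|\hat w\|^2\le C$.

Given $\hat w$, the average in the lemma has variance at most $L\|\hat w\|^2/N$. By ignorability, its conditional mean minus $\mathbb EU$ is
$$\langle\hat w-w,f_tg\rangle+\langle f_tw-f,g\rangle.$$
Apply (7) to the first term and Lemma A.3 to the second. ∎

### A.2 Proof of Theorem 2.2

Write $F=F_t$, and let $q$ be the smallest solution of $F(q)=\beta$. Define
$$H(v)=P\{T=t,\ R(t)\le v\}=\langle f_t,g_{t,v}\rangle,$$
and let $\hat H$ be its empirical version on the indices $3N<i\le4N$. Let $J^*$ count the listed values with $F(R_i)<\beta$.

Since $F$ is continuous, $\hat H(\hat q_t)=J/N$ and $\hat H(q)=J^*/N$ almost surely. Hence
$$|H(\hat q_t)-H(q)|\le|J-J^*|/N+2\|\hat H-H\|_\infty.$$
The last term has expectation at most $Cn^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

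A listed value $v$ can be counted differently by $J$ and $J^*$ only if $|\hat F(v)-F(v)|\ge|F(v)-\beta|$. The list is independent of $\hat F$, and $dH\le dF$. Lemma A.4 with $U=\mathbf 1\{R(t)\le v\}$ and Chebyshev's inequality give
$$\frac{\mathbb E|J-J^*|}{N}\le\int_0^1\min\Big\{1,\frac{C\delta_n^2}{(x-\beta)^2}\Big\}\,dx\le C\delta_n.$$
Thus $\mathbb E|H(\hat q_t)-H(q)|\le C\delta_n$.

It remains to pass from $H$ to $F$. For $v<v'$, Lemmas A.3 and A.1 give
$$F(v')-F(v)\le\langle f_tw,\ g_{t,v'}-g_{t,v}\rangle+C\delta_n\le C\{H(v')-H(v)\}+C\delta_n.$$
This deterministic bound applies to the pair $q,\hat q_t$, which proves the theorem. ∎

### A.3 Proofs of Theorem 2.1 and Proposition 2.1

*Proof of Theorem 2.1(i).* Suppose $a_j=b_j=0$, and fix $y$. Cut coordinate $j$ into $k$ equal slabs. Attach independent fair bits to the slabs, giving a function $\omega(x_j)$.

Let $X$ be uniform, and set $e=\varepsilon+(1-2\varepsilon)\omega(x_j)$ with $0<\varepsilon<1/2$. For an independent standard normal $Z$, let
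$$\big(Y(0)-\hat\mu_0(X),\ Y(1)-\hat\mu_1(X)\big)=\begin{cases}(Z,\ Z+y),&\omega(X_j)=0,\\ (Z-y,\ Z),&\omega(X_j)=1.\end{cases}$$
Each such law is in $\mathcal P_\varepsilon(a,b)$, because $f_t$ and $g_{t,v}$ depend only on $x_j$. Under each of them $\Delta=\hat\tau(X)+y$.

At $\varepsilon=0$, the observed residual is always $Z$. After averaging over $\omega$, units in distinct slabs receive independent fair treatments. So for general $\varepsilon$, the averaged law of the data and the new covariate is within $n\varepsilon+\binom n2/k$ in total variation of their law under $P_0$. Average the coverage guarantee over $\omega$, then let $\varepsilon\to0$ and $k\to\infty$. ∎

*Proof of Proposition 2.1.* Take $k$ even. Attach to the slabs in coordinates $j$ and $j'$ two independent, uniformly random bit strings $\omega$ and $\omega'$, each with exactly $k/2$ ones. Let
$$f(x)=2\cdot\mathbf 1\{\omega(x_j)=\omega'(x_{j'})\}.$$
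Define $e$ from $\omega$, and the residuals from $\omega'$, as in the previous proof. These laws belong to the stated class, and $\Delta=\hat\tau(X)+y$.

At $\varepsilon=0$ the observed residual is again $Z$. The averaged density of $(X_i,T_i)_{i\le n+1}$ is
$$2^{n+1}\,\mathbb P\{\omega(x_{ij})=t_i\text{ for all }i\}\ \mathbb P\{\omega'(x_{ij'})=t_i\text{ for all }i\}.$$
As $k\to\infty$, it tends almost everywhere to $2^{-(n+1)}$, the density under $P_0$. Scheffé's lemma gives convergence in total variation, and we conclude as before. ∎

*Proof of Theorem 2.1(ii).* Choose $M$ so that $d(r+1)/(M+1)$ is at most the given $\eta$. We may take $C(\lambda)$ in Theorem 2.2 to be nonincreasing in $\lambda$. For $n<5$, output the whole line.

Let $\hat G_t$ be the empirical version of $G_t$ on the indices $4N<i\le5N$. The matrix Bernstein inequality [17, Theorem 1.4] states that independent centered symmetric $p\times p$ matrices with $\|Z_i\|\le\rho$ and $\|\sum_i\mathbb EZ_i^2\|\le\nu$ satisfy
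$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge x\Big\}\le2p\exp\Big(-\frac{x^2/2}{\nu+\rho x/3}\Big).$$
For $\hat G_t-G_t$ we have $p\le\kappa$, $\rho=\kappa/N$ and $\nu=L\kappa/N$. The event $\mathcal E=\{\max_t\|\hat G_t-G_t\|\le1/\log n\}$ therefore fails with probability at most
$$\pi_n=4\kappa\exp\{-N/(4L\kappa\log^2n)\}=O(1/n).$$

Put $\hat\lambda=\min_t\lambda_{\min}(\hat G_t)-1/\log n$. If $\hat\lambda>0$, set
$$\beta=1-\alpha/2+C(\hat\lambda)\delta_n+\pi_n.$$
If $\hat\lambda\le0$ or $\beta\ge1$, output $\hat q_0=\hat q_1=\infty$. Otherwise run Algorithm 1 in both arms at level $\beta$.

If $\pi_n\ge\alpha/2$, the output is always the whole line, so assume $\pi_n<\alpha/2$. On $\mathcal E$ we have $G_t\succeq\hat\lambda I$. Condition on the last fifth of the sample. On $\mathcal E$, either the output is the whole line, or Theorem 2.2 bounds the miscoverage by
$$2\{1-\beta+C(\hat\lambda)\delta_n\}=\alpha-2\pi_n.$$
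Adding $\mathbb P(\mathcal E^c)\le\pi_n$ proves validity.

Now let $P\in\mathcal P_c(a,b)$. For all $n$ beyond a bound that does not depend on $P$, the event $\mathcal E$ implies $\hat\lambda\ge c/2$ and $\beta<1$. The interval is then bounded, and
$$\mathbb E|F_t(\hat q_t)-(1-\alpha/2)|\le\{C(c)+C(c/2)\}\delta_n+2\pi_n.\qquad∎$$

If $c$ is known, the fixed level $\beta=1-\alpha/2+C(c)\delta_n$ gives the claim in Remark 2.1.

### A.4 Proofs of Theorem 2.3 and Corollary 3.1

**Step 1: Reduction to a mean.** Let $X$ be uniform. Take $1/4\le e\le3/4$ with $e,1-e\in\mathcal H^a(1)$, and take $h\in\mathcal H^b(1/2)$. Let $Y(0)-\hat\mu_0(X)$ be an independent uniform variable on $[0,1]$.

Given $X=x$, and independently of $T$, let $Y(1)-\hat\mu_1(X)$ have density $1+h(x)$ on $[0,1/2]$ and $1-h(x)$ on $(1/2,1]$. This law is in $\mathcal P_c(a,b)$. With $\vartheta=\int h$, its distribution function $F_1$ on $[0,1]$ is
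$$F^\vartheta(v)=v+\vartheta\min(v,1-v).$$

Put $\beta_*=\min(\beta,1-\beta)$. For all $v$ and all $\vartheta,\vartheta'\in[-1/2,1/2]$,
$$|F^\vartheta(v)-\beta|+|F^{\vartheta'}(v)-\beta|\ge\beta_*|\vartheta-\vartheta'|/3.$$
If $\min(v,1-v)\ge\beta_*/3$, this is the triangle inequality. Otherwise $F^\vartheta(v)$ is within $\beta_*/2$ of $0$ or $1$, and the first term alone suffices.

Given $\hat q$, let $\hat\vartheta$ minimize $|F^{\vartheta'}(\hat q)-\beta|$ over $\vartheta'\in[-1/2,1/2]$. Then $|\hat\vartheta-\vartheta|\le6|F^\vartheta(\hat q)-\beta|/\beta_*$. It is therefore enough to bound the risk of estimating $\vartheta$ from below.

Let $W=1$ if $R(1)\le1/2$, and $W=-1$ otherwise. Then $\mathbb E[W\mid X]=h(X)$, and $(X_i,T_i,T_iW_i)_{i\le n}$ is sufficient.

We use the following form of Le Cam's method. Suppose two priors give $\vartheta\ge\epsilon$ and $\vartheta\le-\epsilon$, respectively, with probability at least $7/8$. If their mixture laws are within $1/2$ in total variation, the minimax absolute error is at least $\epsilon/8$. This follows by using the sign of $\hat\vartheta$ as a test. Taking $e=1/2$ and $h=\pm c_0n^{-1/2}$, with $c_0$ small, gives the bound $n^{-1/2}$.

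**Step 2: Proof of (i).** It remains to treat $s<1/2$. We follow the approach of [10], on cells shaped by a vector $z$ that attains $s$.

Let $\Lambda=n^{2/(2s+1)}\ge n$. Cut coordinate $j$ into $k_j=\lceil\Lambda^{z_j}\rceil$ equal intervals, giving $k\ge\Lambda$ cells. For a small $c_0\le1/4$, set
$$\epsilon_1=c_0\Lambda^{-\max_j a_jz_j},\qquad \epsilon_2=c_0\Lambda^{-\max_j b_jz_j},$$
so that $\epsilon_1\epsilon_2=c_0^2\Lambda^{-s}$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$ that is odd under $x_1\mapsto1-x_1$. Let $\chi_B$ be its rescaling to the cell $B$. For independent uniform signs $\omega_B$, put $\chi_\omega=\sum_B\omega_B\chi_B$. The two priors are
$$e=\frac{1\pm\epsilon_1\chi_\omega}{2},\qquad h=\frac{\epsilon_2\chi_\omega}{1\pm\epsilon_1\chi_\omega}.$$
Along axis $j$, the $C^{a_j}$ norm of $e-1/2$ is at most $C\epsilon_1k_j^{a_j}\le Cc_0$. The $C^{b_j}$ norm of $h$ is at most $C\epsilon_2k_j^{b_j}\le Cc_0$. So both priors are admissible for small $c_0$. By oddness, for every $\omega$,
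$$\vartheta=\mp\,\epsilon_1\epsilon_2\int\frac{\chi^2}{1-\epsilon_1^2\chi^2}.$$

Given the covariates, each mixture factors over cells. Relative to the law with $e=1/2$ and $h=0$, a cell $B$ containing $\nu$ observations has likelihood $\ell_\pm=\ell(\pm\epsilon_1,\epsilon_2)$, where
$$\ell(x,y)=\frac12\sum_{\omega=\pm1}\ \prod_{i:X_i\in B}\big[1+\omega\chi_B(X_i)\{x(2T_i-1)+yT_iW_i\}\big].$$
Since $\ell(-x,-y)=\ell(x,y)$, the difference $\ell_+-\ell_-$ is half the mixed difference of $\ell$ over $[-\epsilon_1,\epsilon_1]\times[-\epsilon_2,\epsilon_2]$. Bounding $\partial_x\partial_y\ell$ gives
$$|\ell_+-\ell_-|\le2\epsilon_1\epsilon_2\,\nu(\nu-1)(3/2)^\nu.$$
Also $\ell_\pm\ge2^{-\nu}$. The squared Hellinger distance for the cell is therefore at most $C\epsilon_1^2\epsilon_2^2\,\nu(\nu-1)5^{\nu-2}$.

Here $\nu$ is binomial with parameters $n$ and $1/k$, and $k\ge n$. Hence $\mathbb E[\nu(\nu-1)5^{\nu-2}]\le Cn^2/k^2$. Summing over cells, the squared Hellinger distance between the mixtures is at most
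$$C\epsilon_1^2\epsilon_2^2n^2/k\le Cc_0^4n^2\Lambda^{-2s-1}=Cc_0^4.$$
For small $c_0$, Step 1 gives a lower bound of order $\Lambda^{-s}=n^{-2s/(2s+1)}$.

**Step 3: Proof of (ii).** We match moments, as is done for discrete covariates in [18]. Fix an integer $p\ge1$ and distinct points $e_0,\dots,e_p\in[1/4,3/4]$. Lagrange interpolation gives numbers $\lambda_i$ with $\sum_i\lambda_i\pi(e_i)=\pi(0)$ for every polynomial $\pi$ of degree at most $p$.

Let $(E,\omega)$ equal $(e_i,\operatorname{sign}\lambda_i)$ with probability proportional to $|\lambda_i|$. Then
$$\zeta:=\mathbb E\omega>0,\qquad \mathbb E[\omega E^i]=0\quad(1\le i\le p).$$

Let $\Lambda=n^{1+2/p}$. Cut each coordinate with $a_j=0$ into $\lceil\Lambda^{s_0/b_j}\rceil$ equal intervals, and leave the others uncut. There are $k\ge\Lambda$ cells. Let $0\le\chi\le1$ be a nonzero smooth bump in the cut coordinates. For independent copies $(E_B,\omega_B)$, define the two priors by
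$$e=E_B\ \text{ on }B,\qquad h=\pm c_0\Lambda^{-s_0}\sum_B\omega_B\chi_B.$$
The function $e$ varies only along unrestricted coordinates, and $h\in\mathcal H^b(1/2)$ for small $c_0$.

The likelihood in a cell $B$ is
$$\prod_{i:\,X_i\in B,\ T_i=0}(1-E_B)\prod_{i:\,X_i\in B,\ T_i=1}\frac{E_B\{1+h(X_i)W_i\}}2.$$
Suppose the cell has at most $p$ observations. Every term in the expansion that depends on the choice of prior is $\omega_B$ times a polynomial in $E_B$. That polynomial has degree at most $p$ and no constant term, so the term has mean zero.

The mixtures thus agree unless some cell contains more than $p$ observations. This has probability at most $n^{p+1}/k^p\le1/n$. Meanwhile,
$$\vartheta=\pm c_0\Lambda^{-s_0}\Big(\int\chi\Big)\,\frac1k\sum_B\omega_B,$$
and the last average exceeds $\zeta/2$ with probability tending to one. Step 1 gives a lower bound of order $n^{-s_0(1+2/p)}$. Since $p$ is arbitrary, (ii) follows. ∎

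*Proof of Corollary 3.1.* For the upper bound, apply Lemma A.4 with $U=Y(t)$ and $\lambda=c$ in each arm, and subtract the two estimates. For the lower bounds, use the constructions above with $Y(1)=W$ and $Y(0)=0$, so that $\mathbb E\Delta=\vartheta$. ∎
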